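# Which location shifts does the averaged Wilcoxon test over interpoint distances detect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged Wilcoxon test of Betken, Marjanovic and Proksch is consistent when the probability $\mathbf E_1$ that a between-samples distance exceeds a within-sample distance differs from $1/2$. For distances induced by norms, we determine when a pure location shift guarantees this. For the Euclidean distance in dimension $D\ge2$ it never does. Every nonzero shift is missed for some smooth density with i.i.d. components, even though the two populations have disjoint supports. The same holds for all $l^p$ distances with $1<p<\infty$. In contrast, the Manhattan distance detects every shift of every density with independent components. Up to weights, it is the only norm invariant under sign changes that does so. For arbitrary densities and norms, a shift is always detected if and only if its direction is a spear vector of the norm. These statements are cases of a single necessary and sufficient criterion. Finally, $\mathbf E_1\ge1/4$ under every shift, and this constant is optimal for the Euclidean distance as $D\to\infty$.

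## 1. Introduction

A basic requirement on a two-sample test is that it eventually notices when one population is a translate of the other. The univariate Wilcoxon test meets this requirement for every continuous distribution. It can miss other alternatives, such as changes of scale; see [7] for a recent discussion.

For multivariate data, a popular approach is to compare interpoint distances. By the theorem of Maa, Pearl and Bartoszyński [12] and its extensions [4], the laws of the within-sample and between-samples distances decide, under regularity conditions, whether two populations agree. The tests in [2] and [11] are built on distances and have non-Gaussian null limits. Betken, Marjanovic and Proksch [3] instead average Wilcoxon rank sums over interpoint distances, which gives a test with normal critical values. They prove consistency against alternatives with
$$\mathbf E_1:=\mathbb P\big(d(X_1,X_2)\le d(X_3,Y_1)\big)\ne\tfrac12$$
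under a non-degeneracy condition [3, Theorem 5]. They also report good power in simulated location problems, with a slight advantage of the Euclidean over the Manhattan distance.

It is natural to expect that the assumption $\mathbf E_1\neq1/2$ can be dropped for location problems, since a shift increases the mean distance. If the density of $X_1-X_2$ has convex superlevel sets, for instance for log-concave data, Anderson's theorem [1] shows that a shift even increases distances stochastically. Jurečková and Kalina [9] construct distance-based rank tests that are unbiased against alternatives formulated through such an ordering of distances, and they point out that unbiasedness of multivariate tests is rarely verified. We know of no earlier result that decides the sign of $\mathbf E_1-1/2$ for shifts without a shape condition.

In this paper, we show exactly how far the consistency theorem of [3] extends to location problems. We treat arbitrary densities, densities with independent components and densities with i.i.d. components. In the last two models the norm is assumed to share the symmetries of the model, as all $l^p$ norms do. In each model we give a necessary and sufficient condition, in terms of the gradients of the norm, for a shift to be detected under every density. When the condition holds, we obtain an Anderson-type inequality that needs no unimodality. When it fails, we construct smooth populations with disjoint supports for which the test, with the universal variance bound of [3], has limiting power below its level.

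Section 2 introduces the test and the models. The results are stated in Section 3, and open questions are discussed in Section 4. The proofs of the theorems are in the Appendix.

*Notation.* The distance is $d(x,y)=N(x-y)$ for a norm $N$ on $\mathbb R^D$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathbb I$ for indicators and $\mathrm i$ for the imaginary unit. The subdifferential of $N$ at $y$ is $\partial N(y)$.

## 2. Mathematical Preliminaries

### 2.1. The test statistic

Let $X_1,\dots,X_n$ have density $f$ and let $Y_1,\dots,Y_m$ have density $f(\cdot-\theta)$, all independent, where $\theta\neq0$. Throughout, $n/(n+m)\to\lambda\in(0,1)$ and $\alpha\in(0,1)$. Let $U$ be the average of
$$\mathbb I_{\{d(X_{i_1},X_{i_2})\le d(X_{i_3},Y_{i_4})\}}$$
over all $i_4$ and all distinct $i_1,i_2,i_3$. For a constant $\hat P_1\in(1/2,1]$, the test $\Phi_{\hat P_1}$ of [3] rejects when $|U-\frac12|>c_{\alpha/2}\,s_{n,m}$. Here $c_{\alpha/2}$ is the upper $\alpha/2$-quantile of the standard normal law, and the normalization in [3] satisfies
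$$s_{n,m}^2=\frac{2\hat P_1-1}{4}\Big(\frac1n+\frac1m\Big)(1+o(1)).$$
The distribution-free version of the test uses $\hat P_1=2/3$.

Let $Z,Z'$ be independent copies of $X_1-X_2$. Put $R=N(Z)$ and $R'=N(Z')$, and let $F$ be the distribution function of $R$, which is continuous. Then
$$\mathbb EU=\mathbf E_1(f,\theta)=\mathbb P\big(R'\le N(Z+\theta)\big).$$
This quantity is even in $\theta$ and equals $1/2$ at $\theta=0$. We also set
$$\omega(f,\theta)=\sup_s\,[F(s+N(\theta))-F(s)].$$

**Lemma 1.** *If $\mathbf E_1\ne1/2$, the power of $\Phi_{\hat P_1}$ tends to one. If $\mathbf E_1=1/2$, it tends to a limit smaller than one. This limit is smaller than $\alpha$ if, in addition, $\hat P_1\ge2/3$ and $\omega(f,\theta)\le1/50$.*

*Proof.* Let $F_\theta$ be the distribution function of $N(Z+\theta)$, and put
$$r(x)=\mathbb EF(N(x-X_1)),\qquad A(x)=r(x-\theta)-2\,\mathbb EF_\theta(N(x-X_1)).$$
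The central limit theorem for two-sample $U$-statistics [14, Section 12.2] gives
$$\Big(\frac1n+\frac1m\Big)^{-1/2}(U-\mathbf E_1)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma^2),\qquad \sigma^2=(1-\lambda)\operatorname{Var}A(X_1)+\lambda\operatorname{Var}r(Y_1).$$
The first two claims follow.

For the third, note that $|r(x\pm\theta)-r(x)|\le\omega$ and $|F_\theta-F|\le\omega$. Hence $|A+r|\le3\omega$. Since $F(R)$ is uniform, Hoeffding's inequality for the variance of a projection [8] gives $\operatorname{Var}r(X_1)\le\frac12\operatorname{Var}F(R)=\frac1{24}$. Thus $\sigma\le24^{-1/2}+3/50<12^{-1/2}$, whereas $(2\hat P_1-1)/4\ge1/12$. ∎

### 2.2. Three models

We consider three classes of densities on $\mathbb R^D$, each paired with a group of orthogonal maps.

- $\mathcal F_0$ contains all densities, and $G_0=\{I,-I\}$.
- $\mathcal F_1$ contains the densities with independent components, and $G_1$ consists of the sign changes of coordinates.
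- $\mathcal F_2$ contains the densities with i.i.d. components, and $G_2$ consists of the signed permutations of coordinates.

For $f\in\mathcal F_k$ the law of $Z$ is $G_k$-invariant. Every norm is $G_0$-invariant, and the $l^p$ norms are invariant under all three groups.

We call $\theta$ *detectable in $\mathcal F_k$* if the test is consistent against the shift $\theta$ for every $f\in\mathcal F_k$. By Lemma 1, this does not depend on $\alpha$, $\lambda$ or $\hat P_1$.

Let $\Lambda$ be the set of gradients of $N$ at its points of differentiability. These points have full measure, and the gradient is continuous on them [13, Theorem 25.5]. In particular, $N(x)=\sup_{u\in\Lambda}\langle u,x\rangle$. Given $k$ and $\theta$, define for $u\in\mathbb R^D$
$$\pi_u:=\text{the law of }\langle gu,\theta\rangle\text{ for }g\text{ uniformly distributed on }G_k.$$
This law is symmetric and depends only on the orbit $G_ku$.

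## 3. Main results

Our main theorem reduces detectability to a condition on the norm.

**Theorem 1.** *Let $k\in\{0,1,2\}$, let $N$ be a $G_k$-invariant norm and let $\theta\ne0$. Then $\theta$ is detectable in $\mathcal F_k$ if and only if*
$$\pi_u\text{ is the same for all }u\in\Lambda.\tag{C}$$
*More precisely:*

*(a) If (C) holds, then for every $f\in\mathcal F_k$,*
$$\mathbf E_1(f,\theta)\ \ge\ \tfrac12+\tfrac14\,\mathbb P\big(R+R'\le N(\theta)\big)\ >\ \tfrac12 .$$

*(b) If (C) fails, there is a smooth, compactly supported $f\in\mathcal F_k$ such that $f$ and $f(\cdot-\theta)$ have disjoint supports, $\mathbf E_1(f,\theta)=1/2$, and the limiting power of $\Phi_{2/3}$ is smaller than $\alpha$. There is also a smooth $\tilde f\in\mathcal F_k$ with $\mathbf E_1(\tilde f,\theta)<1/2$.*

The criterion leads to a dichotomy: either every shift is detectable, or almost none is.

**Theorem 2.** *For a $G_k$-invariant norm $N$, the following are equivalent.*

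1. *Every $\theta\ne0$ is detectable in $\mathcal F_k$.*
2. *Some $\theta$ at which $N$ is differentiable is detectable in $\mathcal F_k$.*
3. *$N(x)=\max_{g\in G_k}\langle gu,x\rangle$ for some $u\in\mathbb R^D$.*

*For $k=0$ this means $D=1$. For $k=1$ it means $N(x)=\sum_jb_j|x_j|$ with all $b_j>0$. For $k=2$ it means $N(x)=\sum_jb_j|x|_{(j)}$, where $b_1\ge\dots\ge b_D\ge0$, $b_1>0$, and $|x|_{(1)}\ge\dots\ge|x|_{(D)}$ are the ordered absolute coordinates.*

**Corollary 1.** *For any norm, $\theta\neq0$ is detectable in $\mathcal F_0$ if and only if*
$$\max\{N(x+\theta),N(x-\theta)\}=N(x)+N(\theta)\quad\text{for all }x\in\mathbb R^D.\tag{1}$$
*For $D\ge2$, the detectable shifts of the $l^p$ distances are as follows.*

| Distance | All densities | Independent components | I.i.d. components |
|---|---|---|---|
| $l^1$ | exactly one $\theta_j$ is nonzero | all | all |
| $l^p$, $1<p<\infty$ | none | none | none |
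| $l^\infty$ | all $\lvert\theta_j\rvert$ are equal | all $\lvert\theta_j\rvert$ are equal | all |

Condition (1) says that $\theta/N(\theta)$ is a *spear vector*, a notion from Banach space geometry; see [10, Definition 2.1]. The first entry of the table is relevant to the gene expression data in [3]. With the Manhattan distance, a shift in a single coordinate is detected whatever the joint density of the coordinates.

Lastly, a shift can push $\mathbf E_1$ far to the wrong side of $1/2$.

**Theorem 3.** *For every norm, density and shift, $\mathbf E_1(f,\theta)\ge1/4$. For the Euclidean norm, $D\ge2$ and every $\theta\ne0$, there is a smooth, compactly supported density $f$ with*
$$\mathbf E_1(f,\theta)\le\frac14+\frac{3}{2(D-1)}.$$

**Remark 1.** The failure in Theorem 1(b) comes from the Wilcoxon functional. The distance laws themselves differ, since the between-samples distances are bounded away from zero and the within-sample distances are not. Adding the comparison of $d(Y_1,Y_2)$ with $d(X_1,Y_3)$, as in the data analysis of [3], does not help. Under a shift it estimates the same number $\mathbf E_1$.

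**Remark 2.** Clarke's ANOSIM statistic [5] is the normalized difference between the mean ranks of the between-samples and within-sample distances. It equals $2\hat p-1$, where $\hat p$ is the proportion of comparisons in which the between-samples distance is larger. Under a shift it therefore converges in probability to $2\mathbf E_1-1$. Theorem 1 decides when this limit is positive for all densities in the model. Theorem 3 shows that it can be arbitrarily close to $-1/2$.

**Remark 3.** The symmetry assumption is needed in Theorem 2. On $\mathbb R^4$ consider
$$N(x)=\max\{\langle h,x\rangle:h\in\{\pm1\}^4,\ h_1h_2h_3h_4=1\}.$$
This is not a weighted Manhattan norm. Its gradients form one orbit of the group of even sign changes, and the proof of Theorem 1(a) applies to this group. Hence every shift is detectable in $\mathcal F_1$.

## 4. Outlook

For the Euclidean distance in dimension at least two, the assumption $\mathbf E_1\ne1/2$ in [3] cannot be removed, even for smooth location families with i.i.d. components. For the Manhattan distance it can be removed for all location families with independent components.

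These are worst-case statements. Our counterexamples are multimodal and oscillate strongly, so they do not conflict with the Gaussian simulations in [3].

Two questions remain open. We have not classified the norms without sign symmetry for which every shift is detectable in $\mathcal F_1$. The example in Remark 3 suggests that they may all arise from subgroups of $G_1$. We also do not know the exact infimum of $\mathbf E_1$ over Euclidean shifts in a fixed dimension $D\ge2$.

## 5. Appendix

### 5.1. Proof of Theorem 1(a)

Put $S=\langle\nabla N(Z),\theta\rangle$. Let $g$ be uniform on $G_k$ and independent of $Z$. Then $gZ$ has the law of $Z$, and
$$N(gZ)=N(Z),\qquad \nabla N(gZ)=g\nabla N(Z).$$
By (C), the conditional law of $\langle g\nabla N(Z),\theta\rangle$ given $Z$ does not depend on $Z$. Hence $S$ is symmetric and independent of $R$. It follows that $R'-R-S$ is symmetric and has no atoms, so $\mathbb P(R'\le R+S)=1/2$.

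Convexity gives $N(Z+\theta)\ge R+S$. On the event $\{S\le0,\ R<R',\ R+R'\le N(\theta)\}$ we have, moreover,
$$R+S<R'\le N(\theta)-R\le N(Z+\theta).$$
This event is therefore disjoint from $\{R'\le R+S\}$ and also counts towards $\mathbf E_1$. Its probability is at least $\frac14\mathbb P(R+R'\le N(\theta))$. That number is positive, because $X_1$ and $X_2$ lie in a common, arbitrarily small ball with positive probability. ∎

### 5.2. Fourier transforms of cones

The proof of part (b) rests on a classical principle: the Fourier transform of a set decays most slowly along normals to flat parts of its boundary. We need a version without smoothness assumptions.

**Lemma 2.** *Let $H:\mathbb R^q\to\mathbb R$ be Lipschitz and positively homogeneous. Assume that for each ball $B$ there is a constant $C_B$ with $\operatorname{vol}(B\cap\{|H|\le s\})\le C_Bs$ for all $s>0$. Put $\Omega=\{H\ge0\}$.*

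*Then the distributional gradient of $\mathbb I_\Omega$ has the form $\mathbf n\,\mu$, with a Radon measure $\mu\geq0$ and a unit vector field $\mathbf n$. If $\nabla H$ lies a.e. in a closed convex cone, then $\mathbf n$ lies $\mu$-a.e. in that cone. For $\zeta\ne0$ and $\varphi\in C_c^\infty(\mathbb R^q)$,*
$$\lim_{L\to\infty}L\int_\Omega\varphi(x)e^{\mathrm iL\langle\zeta,x\rangle}dx=\frac{\mathrm i}{|\zeta|^2}\int_{\{\mathbf n\parallel\zeta\}}\varphi\,\langle\zeta,\mathbf n\rangle\,d\mu .$$

*Proof.* The functions $\min(1,\max(0,H/\varepsilon))$ converge to $\mathbb I_\Omega$ in $L^1_{\rm loc}$ as $\varepsilon\downarrow0$. Their gradients $\varepsilon^{-1}\mathbb I_{\{0<H<\varepsilon\}}\nabla H$ are bounded in $L^1_{\rm loc}$. This gives the first two assertions; see [6, Chapter 5].

Integration by parts in direction $\zeta$ and the Riemann–Lebesgue lemma yield
$$L\int_\Omega\varphi\, e^{\mathrm iL\langle\zeta,x\rangle}dx=\frac{\mathrm i}{|\zeta|^2}\int\varphi\,\langle\zeta,\mathbf n\rangle\,e^{\mathrm iL\langle\zeta,x\rangle}d\mu+o(1).$$
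For $e\perp\zeta$ and $\tilde\varphi\in C_c^\infty$ we have in the same way
$$\int\tilde\varphi\,\langle e,\mathbf n\rangle\,e^{\mathrm iL\langle\zeta,x\rangle}d\mu=-\int_\Omega\partial_e\tilde\varphi\;e^{\mathrm iL\langle\zeta,x\rangle}dx\longrightarrow0.$$
The functions $\tilde\varphi\langle e,\mathbf n\rangle$ span a dense subspace of $L^1(\{\mathbf n\nparallel\zeta\},\mu)$, since a bounded function that annihilates all of them vanishes on this set. So the set $\{\mathbf n\nparallel\zeta\}$ contributes nothing in the limit.

Finally, $\mathbb I_\Omega$ is invariant under dilations, so $\langle x,\mathbf n\rangle=0$ holds $\mu$-a.e. On $\{\mathbf n\parallel\zeta\}$ the exponential therefore equals one. ∎

### 5.3. Densities made of modulated clusters

Fix $k$, $\theta$, a $G_k$-invariant norm $N$ and $\tau>0$. Put
$$\chi(\xi)=\int\cos(\tau s)\,d\pi_\xi(s),\qquad \xi\in\mathbb R^D.$$
Let $\phi$ be the product of $D$ copies of an even, smooth, compactly supported density on $\mathbb R$. Then $\psi=\phi*\phi$ is $G_2$-invariant and $\psi(0)>0$.

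For each $c$ in a finite subset of $\mathbb R^D$, let
$$P_c(x)=\sum_\xi\beta(c,\xi)e^{\mathrm i\langle\xi,x\rangle}$$
be a nonnegative trigonometric polynomial, and assume $\sum_c\beta(c,0)=1$. For large $L$ and small $w>0$, define the density
$$f_{L,w}(x)=\frac1{M_L}\sum_cw^{-D}\phi\Big(\frac{x-c}w\Big)P_c\Big(L\,\frac{x-c}w\Big),\tag{2}$$
where the normalizing constant satisfies $M_L=1+O(L^{-2})$. Set
$$\gamma(y,\xi)=\sum_{c-c'=y}\beta(c,\xi)\overline{\beta(c',\xi)}.$$
Since the $P_c$ are real, $\gamma(y,-\xi)=\overline{\gamma(y,\xi)}$ and $\gamma(-y,-\xi)=\gamma(y,\xi)$.

**Lemma 3.** *There are real numbers $K=K(y,\xi;y',\xi')$, depending only on $N$ and $\phi$, with the following property. If $\gamma(gy,g\xi)=\gamma(y,\xi)$ for all $g\in G_k$, then*
$$\Psi:=\lim_{L\to\infty}\lim_{w\to0}L\Big(\mathbf E_1\big(f_{L,w},\tfrac{w\tau}L\theta\big)-\frac12\Big)=\mathrm i\sum_{K>0}K\,\big(\chi(\xi)-\chi(\xi')\big)\,\gamma(y,\xi)\overline{\gamma(y',\xi')}.\tag{3}$$
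*The sum runs over the quadruples $(y,\xi;y',\xi')$ with $K>0$. Moreover:*

*(i) If $K>0$, then $N(y)=N(y')$. If also $y\ne0$, then $\xi$ and $\xi'$ are positive multiples of elements of $\partial N(y)$ and $\partial N(y')$, respectively.*

*(ii) If $N$ is differentiable at $z$ and $z'$ and $N(z)=N(z')$, then $K(z,\nabla N(z);z',\nabla N(z'))>0$.*

*Proof.* **Definition of $K$.** The directional derivative of $N$ at $y$ is
$$h_y(x)=\max_{v\in\partial N(y)}\langle v,x\rangle.$$
For $y\ne0$ it satisfies $h_y(x+sy)=h_y(x)+sN(y)$ for all real $s$, and $h_0=N$. In both cases, the part of a fixed ball on which $h_y$ lies in an interval of length $s$ has volume $O(s)$, uniformly over such intervals. Hence Lemma 2 applies on $\mathbb R^{2D}$ to
$$H(x,x')=h_y(x)-h_{y'}(x'),\qquad \Omega_{y,y'}=\{H\ge0\}.$$
If $N(y)=N(y')$ and $(\xi,\xi')\neq0$, define $K$ by
$$\mathrm iK=\lim_{L\to\infty}L\iint_{\Omega_{y,y'}}\psi(x)\psi(x')\,e^{\mathrm iL(\langle\xi,x\rangle-\langle\xi',x'\rangle)}dx\,dx'.$$
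Otherwise put $K=0$. By Lemma 2, with $\zeta=(\xi,-\xi')$, the number $K$ is real.

If $K>0$, then $\mathbf n=\zeta/|\zeta|$ on a set of positive $\mu$-measure. The gradient of $H$ lies a.e. in the compact convex set $\partial N(y)\times(-\partial N(y'))$. For $y\ne0$ this set avoids the origin, so it generates a closed convex cone. This proves (i). In case (ii), $\Omega_{z,z'}$ is a half-space with inner normal $\zeta$, so $K>0$.

We also have the symmetries
$$K(gy,g\xi;y',\xi')=K(y,\xi;y',\xi')\quad(g\in G_k),\qquad K(y',-\xi';y,-\xi)=-K(y,\xi;y',\xi').\tag{4}$$
The first follows from $h_{gy}(gx)=h_y(x)$. For the second, interchange $x$ and $x'$. This restores the original integrand and replaces $\Omega_{y,y'}$ by its complement, up to a null set. The integral over all of $\mathbb R^{2D}$ is $O(L^{-2})$.

**The limit $w\to0$.** Under $f_{L,w}$, the density of $Z$ is $\sum_yw^{-D}q_y((\cdot-y)/w)$. The real functions $q_y$ do not depend on $w$ and are supported in a fixed ball. Expanding the convolution, the products of distinct frequencies are $O(L^{-2})$, so that uniformly in $x$
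$$q_y(x)=\psi(x)\sum_\xi\gamma(y,\xi)e^{\mathrm iL\langle\xi,x\rangle}+O(L^{-2}).\tag{5}$$
Put $\eta=\tau\theta/L$. For small $w$, two clusters with $N(y)\ne N(y')$ are ordered in the same way with and without the shift $\pm w\eta$. If $N(y)=N(y')$, then
$$w^{-1}\big[N(y+wx)-N(y'+wx')\big]\longrightarrow H(x,x'),$$
and $H\neq0$ almost everywhere. Average over the shifts $\pm w\eta$ and subtract the value at shift zero. Dominated convergence gives
$$\lim_{w\to0}\mathbf E_1(f_{L,w},w\eta)-\frac12=\sum_{N(y)=N(y')}\iint_{\Omega_{y,y'}}\Big[\frac{q_y(x+\eta)+q_y(x-\eta)}2-q_y(x)\Big]q_{y'}(x')\,dx\,dx'.$$

**The limit $L\to\infty$.** By (5) and Taylor's formula, the bracket equals
$$\sum_{\xi\neq0}\gamma(y,\xi)e^{\mathrm iL\langle\xi,x\rangle}\Big[\big(\cos(\tau\langle\xi,\theta\rangle)-1\big)\psi(x)+\frac{\mathrm i\tau}L\sin(\tau\langle\xi,\theta\rangle)\,\partial_\theta\psi(x)\Big]+O(L^{-2}).$$
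The sine terms contribute $o(1/L)$ by the Riemann–Lebesgue lemma. Using the complex conjugate of (5) for $q_{y'}$, we obtain
$$\Psi=\mathrm i\sum K\,\big(\cos(\tau\langle\xi,\theta\rangle)-1\big)\,\gamma(y,\xi)\overline{\gamma(y',\xi')},$$
summed over all quadruples.

By the invariance of $\gamma$ and the first identity in (4), the cosine may be replaced by its $G_k$-average $\chi(\xi)$. The involution in the second identity changes the sign of $K$ and preserves $\gamma(y,\xi)\overline{\gamma(y',\xi')}$. Pairing the terms with $K>0$ and $K<0$ gives (3). ∎

### 5.4. Proof of Theorem 1(b)

The plan is to choose the clusters so that $\Psi$ is a polynomial in their amplitudes that changes sign.

**Step 1: two gradients.** Since (C) fails, there are points of differentiability $z,z'$, with gradients $u,u'$, such that $\pi_u\ne\pi_{u'}$. Both laws are symmetric, so we can fix $\tau>0$ with $\chi(u)\ne\chi(u')$.

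By continuity of the gradient, we may assume that $z$ and $z'$ have no zero coordinates. After rescaling $z'$, we have $N(z)=N(z')$.

If $k\ge1$, we apply sign changes to make all coordinates of $z$ and $z'$ positive. In this case we also have
$$v_jy_j\ge0\quad\text{for all }y,\ v\in\partial N(y)\text{ and }j.\tag{6}$$
Indeed, if $\tilde y$ is $y$ with its $j$th sign reversed, then $\langle v,y\rangle=N(y)=N(\tilde y)\ge\langle v,\tilde y\rangle$. In particular, $u_j,u_j'\ge0$.

**Step 2: the densities.** A *site* $\sigma$ has a position $c_\sigma$, a frequency $\nu_\sigma$ and a complex amplitude $a_\sigma$ with $|a_\sigma|\le1/2$. We fix $a_\sigma=0$ if $\nu_\sigma=0$, and regard the other amplitudes as variables. A list of $J$ sites defines the nonnegative polynomials
$$P_c(x)=\frac1J\sum_{\sigma:\,c_\sigma=c}\Big(1+a_\sigma e^{\mathrm i\langle\nu_\sigma,x\rangle}+\bar a_\sigma e^{-\mathrm i\langle\nu_\sigma,x\rangle}\Big).$$

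For $k=0$, take four sites $1,2,3,4$ in $\mathbb R^D$. Their positions are $-z/2,\ z/2,\ -z'/2,\ z'/2$, and their frequencies are $u,u,u',u'$.

For $k\ge1$, choose $b$ larger than all coordinates of $z$ and $z'$. For each $j\le D$, take the following four sites on the real line.

| Site | $(j,1)$ | $(j,2)$ | $(j,3)$ | $(j,4)$ |
|---|---|---|---|---|
| Position | $-z_j/2$ | $z_j/2$ | $b-z_j'/2$ | $b+z_j'/2$ |
| Frequency | $u_j$ | $u_j$ | $u_j'$ | $u_j'$ |

The second index is called the *type* of the site. We take the product of $D$ univariate densities of the form (2), with common $L$ and $w$. For $k=1$, the $j$th factor uses the four sites $(j,\cdot)$. For $k=2$, every factor uses all $4D$ sites. The product is again of the form (2), with $\gamma(y,\xi)=\prod_j\gamma_j(y_j,\xi_j)$.

In all three cases we obtain densities $f_a\in\mathcal F_k$, indexed by $a$ in a closed polydisc, and $\gamma$ is $G_k$-invariant. Each $\gamma(y,\xi)$ is a polynomial in $a$ and $\bar a$ with nonnegative coefficients. By (3), $\Psi$ is a real-valued polynomial in $a$ and $\bar a$ with purely imaginary coefficients. Consequently,
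$$\Psi(\bar a)=-\Psi(a).\tag{7}$$

**Step 3: $\Psi$ does not vanish identically.** We exhibit a monomial $\mathcal M$ with two properties:

- It occurs in $\gamma(z,u)\overline{\gamma(z',u')}$.
- If it occurs in a term of (3) with $K>0$, then $\xi\in G_ku$ and $\xi'\in G_ku'$.

By Lemma 3(ii) and the nonnegativity of the coefficients, the coefficient of $\mathcal M$ in $\Psi/\mathrm i$ is then a positive multiple of $\chi(u)-\chi(u')\ne0$.

*Case $k=0$.* Take $\mathcal M=a_2\bar a_1\,a_3\bar a_4$, which has the first property. Since $u\ne\pm u'$, one of the factors $\gamma(y,\xi)$ and $\overline{\gamma(y',\xi')}$ must supply $a_2\bar a_1$, and the other $a_3\bar a_4$. If $\gamma(y,\xi)$ supplied $a_3\bar a_4$, we would have $(y,\xi)=\pm(-z',u')$. Then $\langle\xi,y\rangle<0$, contrary to Lemma 3(i). Hence $\xi=\pm u$ and $\xi'=\pm u'$.

*Case $k\ge1$.* Take
$$\mathcal M=\prod_{j:\,u_j>0}a_{j,2}\,\bar a_{j,1}\ \prod_{j:\,u_j'>0}a_{j,3}\,\bar a_{j,4}.$$
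The quantity $\gamma_j(s,0)$ is a constant, which is positive when $s$ is a difference of two positions. For $\nu\ne0$, $\gamma_j(s,\nu)$ is a positive multiple of $\sum a_\sigma\bar a_\rho$. This sum runs over the sites of the $j$th factor with
$$\nu_\sigma=\nu_\rho=|\nu|,\qquad c_\sigma-c_\rho=s\operatorname{sgn}\nu.$$
The first property follows.

Now suppose that $\mathcal M$ occurs in a term with $K>0$. Then $\mathcal M$ splits into pairs $a_\sigma\bar a_\rho$ of two kinds:

- one pair for each $\xi_j\ne0$, with $\nu_\rho=|\xi_j|$ and $c_\sigma-c_\rho=y_j\operatorname{sgn}\xi_j$;
- one pair for each $\xi_j'\ne0$, with $\nu_\rho=|\xi_j'|$ and $c_\sigma-c_\rho=-y_j'\operatorname{sgn}\xi_j'$.

In each pair, $\sigma$ has type 2 or 3, so $0<c_\sigma<b$. The site $\rho$ has either type 1, with $c_\rho<0$, or type 4, with $c_\rho>b$. In particular $c_\sigma\ne c_\rho$, so $y$ and $y'$ are not both zero. Since $N(y)=N(y')$, neither is zero.

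Lemma 3(i) and (6) now give $c_\sigma>c_\rho$ for pairs of the first kind and $c_\sigma<c_\rho$ for pairs of the second kind. Thus the first kind uses exactly the type 1 sites of $\mathcal M$, and the second kind uses exactly its type 4 sites.

It follows that the nonzero $|\xi_j|$ are the nonzero $u_j$ up to order. For $k=1$ the order is unchanged, because each coordinate has its own sites. Hence $\xi\in G_ku$, and likewise $\xi'\in G_ku'$.

**Step 4: conclusion.** By Step 3 and (7), there are amplitudes $a^\pm$ with $\Psi(a^-)<0<\Psi(a^+)$. Put $t=w\tau/L$.

Let $f_0$ be the density with all amplitudes zero. For large $L$ we have $f_a\le2^{D+1}f_0$ for all $a$. Under $f_0$, the vector $Z$ is a mixture of vectors $y+wV$, where $V$ has density $\psi$. An event $\{s<N(Z)\le s+tN(\theta)\}$ confines $V$ to a shell of thickness $O(1/L)$ around a convex set. Such a shell meets the support of $\psi$ in volume $O(1/L)$, uniformly over convex sets. Hence $\omega(f_0,t\theta)=O(1/L)$, uniformly in $w$.

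We can therefore fix first $L$ large and then $w$ small such that
$$\mathbf E_1(f_{a^-},t\theta)<\tfrac12<\mathbf E_1(f_{a^+},t\theta),\qquad4^{D+2}\,\omega(f_0,t\theta)<\tfrac1{50}.\tag{8}$$

It remains to separate the supports. Let $\varrho\ge0$ be smooth and $1$-periodic with mean one, and supported in $\mathbb Z+[-\frac18,\frac18]$. Choose $j_0$ with $\theta_{j_0}\ne0$, and let $\delta\downarrow0$ along values with $t\theta_{j_0}/\delta\in\mathbb Z+\frac12$. Let $f_a^\delta$ be the density proportional to
$$f_a(x)\prod_j\varrho(x_j/\delta).$$
It is smooth, compactly supported and belongs to $\mathcal F_k$. Its support is disjoint from that of its translate by $t\theta$.

As $\delta\downarrow0$, the density $f_a^\delta$ converges weakly to $f_a$, and the normalizing constants tend to one uniformly in $a$. Under the limit laws, ties have probability zero and $F$ is continuous. So for small $\delta$, (8) also holds for $f_{a^\pm}^\delta$ and $f_0^\delta$. Moreover, $f_a^\delta\le2^{D+2}f_0^\delta$, which gives $\omega(f_a^\delta,t\theta)<1/50$ for all $a$.

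The map $a\mapsto\mathbf E_1(f_a^\delta,t\theta)$ is continuous, so it takes the value $1/2$ on the segment from $a^-$ to $a^+$. Dividing all observations by $t$ turns the shift into $\theta$, and preserves $\mathcal F_k$, $\mathbf E_1$ and $\omega$. Lemma 1 gives the claim about the power. The rescaled density $f_{a^-}^\delta$ serves as $\tilde f$.

Together with part (a) and Lemma 1, this proves Theorem 1. ∎

### 5.5. Proof of Theorem 2 and Corollary 1

Statement 1 implies statement 2. If statement 3 holds, every gradient of $N$ lies in $G_ku$. Then (C) holds for all $\theta$, and statement 1 follows.

Assume statement 2 and put $u=\nabla N(\theta)$. The law $\pi_u$ has an atom at $\langle u,\theta\rangle=N(\theta)$. By (C), for each $v\in\Lambda$ there is $g\in G_k$ with $\langle gv,\theta\rangle=N(\theta)$. Since $\langle gv,\cdot\rangle\le N$, this means $gv\in\partial N(\theta)=\{u\}$. As $\Lambda$ is $G_k$-invariant, we conclude that $\Lambda=G_ku$, which gives statement 3.

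The explicit forms follow by maximizing over signs and, for $k=2$, by the rearrangement inequality. For $k=0$, the function $|\langle u,\cdot\rangle|$ is a norm only when $D=1$.

We turn to the corollary. For $k=0$, condition (C) says that $|\langle u,\theta\rangle|$ is constant on $\Lambda$. The constant must be $N(\theta)$, and then
$$\max_\pm N(x\pm\theta)=\sup_{u\in\Lambda}\big(\langle u,x\rangle+|\langle u,\theta\rangle|\big)=N(x)+N(\theta).$$
Conversely, (1) and homogeneity give $\max_\pm N(x\pm s\theta)=N(x)+sN(\theta)$ for $s>0$. Letting $s\downarrow0$ at a point of differentiability yields $|\langle\nabla N(x),\theta\rangle|=N(\theta)$.

For $1<p<\infty$ and $D\ge2$, the $l^p$ norm is differentiable away from zero and is not polyhedral. Theorem 2 therefore gives the middle row of the table. The other rows follow from (C), since $\Lambda=\{\pm1\}^D$ for $l^1$ and $\Lambda=\{\pm e_1,\dots,\pm e_D\}$ for $l^\infty$. ∎

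### 5.6. Proof of Theorem 3

By convexity, $\max_\pm N(Z\pm\theta)\ge N(Z)$. Hence
$$2\mathbf E_1=\mathbb E\big[F(N(Z+\theta))+F(N(Z-\theta))\big]\ge\mathbb EF(R)=\tfrac12.$$

For the Euclidean example, rotation and scaling allow us to choose any convenient nonzero $\theta$. Let $q=D-1$ and let $e_0,\dots,e_q$ be an orthonormal basis. For small $\delta>0$, put $t=\delta^{3/2}$, $\theta=te_0$ and
$$x_i=\delta4^ie_0+(1+t\delta4^i)^{1/2}e_i,\qquad i=1,\dots,q.$$
For $i\ne j$, as $\delta\to0$,
$$|x_i-x_j|^2=2+t\delta\big(4^i+4^j+O(\delta^{1/2})\big),$$
$$|x_i-x_j+\theta|^2=2+t\delta\big(3\cdot4^i-4^j+O(\delta^{1/2})\big).$$
Note that $3\cdot4^i-4^j$ is negative for $i<j$ and is always smaller than $4^{i+1}$. For $i=j$, the shifted distance equals $t$. So for small $\delta$ we have $|x_i-x_j+\theta|<|x_{i'}-x_{j'}|$ unless
$$i'=j',\qquad\text{or}\qquad i>j\ \text{ and }\ \max(i',j')\le\max(i,j).$$

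Let the four indices be independent and uniform on $\{1,\dots,q\}$. The two maxima then agree with probability at most $2/q$. The exceptional event thus has probability at most
$$\frac1q+\frac12\Big(\frac12+\frac1q\Big)=\frac14+\frac3{2q}.$$
Finally, convolve the uniform law on $\{x_1,\dots,x_q\}$ with a smooth density of sufficiently small support. The finitely many strict inequalities above are preserved, and the claim follows. ∎

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6 (1955), 170–176.

[2] L. Baringhaus and C. Franz. On a new multivariate two-sample test. *J. Multivariate Anal.* 88 (2004), 190–206.

[3] A. Betken, A. Marjanovic and K. Proksch. A two-sample test based on averaged Wilcoxon rank sums over interpoint distances. arXiv:2408.10570, 2024.

[4] A. Betken, A. Marjanovic and K. Proksch. Extending characterizations of multivariate laws via distance distributions. arXiv:2511.04870, 2025.

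[5] K. R. Clarke. Non-parametric multivariate analyses of changes in community structure. *Austral. J. Ecol.* 18 (1993), 117–143.

[6] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[7] M. Grendar. Detection coherence of tests. arXiv:2608.11177, 2026.

[8] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19 (1948), 293–325.

[9] J. Jurečková and J. Kalina. Nonparametric multivariate rank tests and their unbiasedness. *Bernoulli* 18 (2012), 229–251.

[10] V. Kadets, M. Martín, J. Merí and A. Pérez. *Spear operators between Banach spaces.* arXiv:1701.02977, 2017.

[11] J. Liu, S. Ma, W. Xu and L. Zhu. A generalized Wilcoxon–Mann–Whitney type test for multivariate data through pairwise distance. *J. Multivariate Anal.* 190 (2022).

[12] J.-F. Maa, D. K. Pearl and R. Bartoszyński. Reducing multidimensional two-sample data to one-dimensional interpoint comparisons. *Ann. Statist.* 24 (1996), 1069–1074.

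[13] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[14] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.
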